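# Temporal Bin Packing with Small Placement Groups: A Tight Asymptotic Ratio of 1.691…

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the offline Temporal Bin Packing Problem with cluster constraints, where bins form racks and the items of a placement group must share a rack. Borisovsky, Eremeev, Panin and Sakhno proved that it has no approximation guarantee in general, unless P = NP, and asked which cases admit a constant factor. We determine the best asymptotic factor for *small* groups, those whose peak demand is below the rack capacity by a sufficiently large logarithmic factor. This factor does not depend on the planning horizon or on the number of racks.

Each catalogue of item types has an explicit harmonic ratio $h$. The supremum of $h$ over all catalogues is $1.691\ldots$ For every $\varepsilon>0$ and sufficiently small groups, a deterministic polynomial algorithm has asymptotic ratio $h+\varepsilon$ for both bins and racks, even against the optimum without cluster constraints. Asymptotic ratio $h-\varepsilon$ is NP-hard on the same class. The factor $h$ is also the worst-case asymptotic increase of the optimum caused by small groups. Finally, the logarithmic order of the size condition is necessary for a constant absolute ratio, unless P = NP, even with one item type.

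**Keywords:** Temporal Bin Packing · Placement groups · Approximation algorithm · Inapproximability · Lovász Local Lemma.

## 1 Introduction

In the Temporal Bin Packing Problem (TBPP) [5, 9], each item occupies part of a bin during a given time interval, and the number of bins is minimized. In a cloud, the items are virtual machines (VMs) and the bins are servers. Kar, Khan and Wiese [13] study this problem as Round-UFP with uniform capacities. They obtain asymptotic ratio $2+\varepsilon$ and prove that asymptotic ratio $1+1/1398$ is NP-hard.

Borisovsky, Eremeev, Panin and Sakhno [3] added racks and *cluster* constraints, under which simultaneously running VMs of one placement group must be on one rack. They showed that even finding a feasible solution is NP-hard, and that optimization stays NP-hard with a single VM type. They left open the identification of special cases with constant-factor algorithms. Heuristics for a related model with placement groups appear in [18].

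The feasibility reduction of [3] uses a group that fills a whole rack. Our purpose is to settle the opposite case, where a rack can hold many groups. One might expect cluster constraints to cost almost nothing there. This is true for some catalogues of VM types and false for others. For example, with weights $0.4$ and $0.6$ of a server, groups of just two VMs can increase the optimum asymptotically by 50%, however large the racks are.

In general, let $q_j$ be the number of VMs of type $j$ that fit on a server. Let $h$ be the maximum of $\sum_j c_j/q_j$ over all ways to fill one server with $c_j$ VMs of each type $j$. For small groups, in the sense of Definition 2, we prove the following.

- Asymptotic ratio $h+\varepsilon$ is achievable in polynomial time, even against the optimum without cluster constraints (Theorem 2 and Corollary 1). The required smallness depends on $\varepsilon$.
- Cluster constraints can increase the optimum asymptotically by the factor $h$ (Theorem 3).
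- Asymptotic ratio $h-\varepsilon$ is NP-hard (Theorem 4).

Without a fixed catalogue, the threshold is therefore the constant $1.691\ldots$ that Lee and Lee [15] obtained for *online* bin packing with bounded space. It arises here because groups that change their VM type over time can force each rack to be filled with a single type.

The main algorithmic difficulty is the length of the horizon. A group is a demand vector with one coordinate per moment, so distributing groups among racks is a form of vector scheduling [7]. Random assignment has an error that grows with the number of moments. Bounds based on the Local Lemma [12] depend on the sum of the coordinates of a vector, which is unbounded for a long-lived group. Balanced colorings are known for unit intervals [1], but not for varying demands. Theorem 1 gives a bound free of the horizon. It applies the Local Lemma to one layer of groups at a time, and later layers correct the errors of earlier ones.

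Several ingredients come from earlier work. Harmonic sizes are from [15], and inside a rack we use the boxing theorem of Buchsbaum et al. [4]. Repeated halving by the Local Lemma is standard, see e.g. [2]. Our vertex weights resemble the eigenvector weights used for majority colorings [10]. The lower bounds adapt the tree argument of Pach, Tardos and Tóth [16]; see [8] for its use with unions of intervals. Reductions from graph and hypergraph coloring to packing occur in [3, 7, 17].

Section 2 states the problem and defines its parameters. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Statements and Parameters

### 2.1 Minimizing the Number of Bins or Racks

We use the model of [3]. Item $i\in\{1,\dots,I\}$ has weight $w_i\in(0,W]$ and is *present* during $[s_i,f_i)$. It is assigned to one bin of capacity $W$ for this whole period. A rack has $C$ bins, and the supply of racks is unlimited. Items with the same arrival time form a *batch*. Items of one group that are present together must be on the same rack.

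It suffices to check these constraints at the arrival moments, numbered $\mathbf T=\{1,\dots,T\}$. Adding other moments does not change feasibility, and we do so freely in constructions.

We treat an unconstrained item as a group of its own. We also split every group into the connected components of its interval graph. The cluster constraint then says that *each group is assigned to one rack*, and each group is present during a set of consecutive moments.

Let $\mathrm{OPT}$ be the minimum number of bins, and let $\mathrm{OPT}_0\le \mathrm{OPT}$ be the minimum when cluster constraints are ignored. At least $\mathrm{OPT}_0/C$ racks are always needed. An algorithm has *asymptotic ratio* $\rho$ if its objective value is at most $\rho$ times the optimum plus a constant.

We repeatedly use greedy interval coloring: if no point lies in more than $n$ intervals of a family, the family splits into $n$ sequences of pairwise disjoint intervals.

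### 2.2 The Harmonic Ratio

Put $q_i=\lfloor W/w_i\rfloor$ and call $1/q_i$ the *harmonic size* of item $i$. Items of total harmonic size at most 1 fit in one bin. Let $\varphi_g(t)$ be the total harmonic size of the items of group $g$ present at $t$. The *harmonic load* of the instance is
$$H=\max_{t}\sum_g\varphi_g(t).$$

**Definition 1.** *A catalogue $\mathcal W$ is a finite set of rational weights, called types, together with the capacity $W$. A configuration is a vector $c$ of nonnegative integers such that $c_j$ items of each type $j$ fit together in one bin. The harmonic ratio $h(\mathcal W)$ is the maximum of $\sum_j c_j/q_j$ over all configurations.*

Summing over the bins of an optimal unconstrained solution gives
$$H\le h(\mathcal W)\,\mathrm{OPT}_0. \tag{1}$$
If every weight divides $W$, or if there is only one type, then $h(\mathcal W)=1$. By the analysis in [15],
$$\sup_{\mathcal W}h(\mathcal W)=h_\infty=1+\frac12+\frac16+\frac1{42}+\dots=1.691\ldots \tag{2}$$
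The supremum is approached by weights slightly above $W/2,\ W/3,\ W/7,\ W/43,\dots$

### 2.3 Small Groups

Let $p=\max\{1,\max_{g,t}\varphi_g(t)\}$ be the peak demand of a group, measured in bins. Let $b$ be the largest number of batches that contain items of one group, and let $Q=\max_i q_i$.

**Definition 2.** *For $\gamma>0$, an instance is $\gamma$-small if*
$$C\ \ge\ \gamma\, p\,\ln(4bQC).$$

The condition places no limit on the horizon, the lifetimes or the total load. For a fixed catalogue and a bounded number of items per group, it holds for all sufficiently large $C$.

## 3 Approximation Algorithm

### 3.1 Distributing Groups among Racks

A *profile* is a nonnegative function $\varphi$ on $\mathbf T$ that is positive exactly on a nonempty set of consecutive moments, its *lifetime*. Put $\varphi(0)=0$. A *breakpoint* is a moment $t$ with $\varphi(t)\neq\varphi(t-1)$. The *load* of a family of profiles is the maximum of their sum. For running times in this subsection, all profile values are integer multiples of a common unit, with the integers written in unary.

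We use the following case of the algorithmic Local Lemma. It follows from the main theorem of [6] by giving every event the weight $1/\Delta$.

> **Deterministic Local Lemma** [6]. Let finitely many events be determined by independent binary random variables. Suppose each event shares variables with at most $\Delta\ge2$ events, itself included, and has probability at most $(e\Delta)^{-2}$. Then an outcome of positive probability that avoids all events can be found deterministically. The time is polynomial in $\Delta$, in the numbers of variables and events, and in the time needed to compute the probability of an event given the values of some variables.

**Lemma 1.** *Consider profiles with values at most $p$ and load at most $\Lambda$. Suppose each has at most $k\ge2$ breakpoints, and at most $M$ are positive at any moment. Put $d=kM$. For any rational $\alpha\in(0,1)$, one can color the profiles red and blue in polynomial time so that the red and blue loads are at most*
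$$\alpha\Lambda+9\sqrt{p\Lambda\ln d}\qquad\text{and}\qquad(1-\alpha)\Lambda+9\sqrt{p\Lambda\ln d},$$
*respectively.*

*Proof.* The bounds increase with $p,\Lambda,k,M$, so we may use the least admissible values of these parameters. Let $J_x$ be the lifetime of profile $x$.

*Layers.* Draw an arc $g\to x$ if a breakpoint of $g$ lies in $J_x$, allowing loops. Every out-degree is at most $d$. Hence the linear system
$$\pi_x=1+\frac1{2d}\sum_{g\to x}\pi_g \tag{3}$$
has a unique solution, given by a convergent geometric series of nonnegative matrices. If there are $n$ profiles, then $\pi_x\ge 1$ and $\sum_x\pi_x\le2n$.

Say that $x$ has level $l$ if $(2d)^l\le\pi_x<(2d)^{l+1}$. Let $V_1,\dots,V_L$ be the sets of profiles of each level, from the highest level down to level 0, including empty sets. Let $x\in V_i$ have level $l$. We need two properties.

(a) *Every profile in $V_1\cup\dots\cup V_{i-2}$ is constant on $J_x$.* Otherwise it has an arc to $x$, and (3) gives $\pi_x>(2d)^{l+1}$.

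(b) *At most $4d^2k$ moments of $J_x$ are breakpoints of members of $V_i$.* Indeed, each arc from $V_i$ contributes at least $(2d)^{l-1}$ to $\pi_x$, so fewer than $4d^2$ such arcs enter $x$.

*Coloring.* We color $V_1,\dots,V_L$ in this order. Let $y_i(t)$ be the sum of the profiles of $V_i$ at $t$, and let $r_i(t)$ be its red part. The remaining red budget and the remaining total budget are
$$u_i(t)=\alpha\Lambda-\sum_{j\le i}r_j(t),\qquad v_i(t)=\Lambda-\sum_{j\le i}y_j(t)\ \ge 0.$$
Thus $v_i-u_i$ is the remaining blue budget. Define
$$\rho_i(t)=\begin{cases}0,&u_i(t)\le0,\\ u_i(t)/v_i(t),&0<u_i(t)<v_i(t),\\ 1,&\text{otherwise.}\end{cases}$$
Then $\rho_0=\alpha$, and we also put $\rho_{-1}=\alpha$.

By (a), the function $\rho_{i-2}$ is constant on $J_x$ for every $x\in V_i$. Color each such $x$ red, independently, with this constant as the probability. Then $\mathbb E\,r_i(t)=\rho_{i-2}(t)y_i(t)$ at every moment.

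Choose $\lambda>0$ with $\lambda^2$ rational and $8p\ln d\le\lambda^2\le9p\ln d$. We require
$$|r_i(t)-\rho_{i-2}(t)y_i(t)|\le\lambda\sqrt{y_i(t)}\qquad\text{for all }t. \tag{4}$$
The functions $r_i$, $\mathbb E\,r_i$ and $y_i$ change only at breakpoints of members of $V_i$. It therefore suffices to impose (4) at those breakpoints where $y_i(t)>0$.

Since $\sum_{x\in V_i}\varphi_x(t)^2\le p\,y_i(t)$, Hoeffding's inequality bounds the probability of each violation by
$$2\exp(-2\lambda^2/p)\le2d^{-16}\le(4ed^3)^{-2}.$$
Each violation depends on at most $M$ colors. By (b), it shares variables with at most $4d^2kM=4d^3$ violations. Conditional probabilities are computed by dynamic programming over the values of $r_i(t)$. So the Local Lemma yields a coloring of $V_i$ satisfying (4), in which no profile receives a color of probability zero.

*Accumulated error.* Fix $t$ and omit it from the notation. If $0<u_i<v_i$ for all $i$, neither budget is exceeded at $t$. Otherwise let $j\ge1$ be the first index at which this fails.

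Put $z_i=u_i-\rho_{i-1}v_i$. We claim that
$$|z_i|\le\lambda\bigl(3\sqrt\Lambda-2\sqrt{v_i}\bigr),\qquad 0\le i\le j. \tag{5}$$
This holds for $z_0=0$. For $1\le i\le j$ we have $v_{i-1}>0$ and $u_{i-1}=\rho_{i-1}v_{i-1}$. Consequently
$$z_{i-1}=(\rho_{i-1}-\rho_{i-2})v_{i-1},\qquad z_i=\rho_{i-1}y_i-r_i .$$
With $\theta=y_i/v_{i-1}\in[0,1]$, this gives
$$z_i=\theta z_{i-1}+(\rho_{i-2}y_i-r_i),\qquad v_i=(1-\theta)v_{i-1}.$$
Apply (4), the induction hypothesis, and the inequalities $\sqrt\theta\le1$ and $2\sqrt{1-\theta}\le2-\theta$:
$$\begin{aligned}\frac{|z_i|}\lambda+2\sqrt{v_i}&\le3\theta\sqrt\Lambda+\bigl(-2\theta+\sqrt\theta+2\sqrt{1-\theta}\bigr)\sqrt{v_{i-1}}\\&\le3\theta\sqrt\Lambda+3(1-\theta)\sqrt{v_{i-1}}\ \le\ 3\sqrt\Lambda .\end{aligned}$$
This proves (5).

Set $y_{L+1}=r_{L+1}=0$, and suppose first that $u_j\le0$. The red sum at $t$ is at least $\alpha\Lambda$, so the blue sum is at most $(1-\alpha)\Lambda$. Also $\rho_i=0$ for all $i\ge j$, so layers after $V_{j+1}$ add nothing red at $t$. By (4), (5) and $y_{j+1}\le v_j$, the red sum exceeds $\alpha\Lambda$ by
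$$-u_j+r_{j+1}\le-u_j+\rho_{j-1}v_j+\lambda\sqrt{v_j}=-z_j+\lambda\sqrt{v_j}\le3\lambda\sqrt\Lambda .$$

In the remaining case $u_j\ge v_j$. The blue sum is at least $(1-\alpha)\Lambda$, so the red sum is at most $\alpha\Lambda$. For every $i\ge j$, either $v_i=0$ or $\rho_i=1$, so layers after $V_{j+1}$ add nothing blue at $t$. The blue excess is
$$u_j-v_j+y_{j+1}-r_{j+1}\le z_j+\lambda\sqrt{v_j}\le3\lambda\sqrt\Lambda .$$
Finally, $3\lambda\sqrt\Lambda\le9\sqrt{p\Lambda\ln d}$. □

The next theorem depends neither on $T$ nor on the number $R$ of parts.

**Theorem 1.** *Let $\delta\in(0,1]$, let $k\ge2$ and $R\ge1$ be integers, and let $Q,\Lambda\ge1$ satisfy*
$$\Lambda\ge10^6\delta^{-2}\,p\ln(2kQ\Lambda).$$
*Consider a family of profiles of load at most $R\Lambda$, each with at most $k$ breakpoints and with all positive values in $[1/Q,p]$. The family can be partitioned in polynomial time into $R$ parts, each of load at most $(1+\delta)\Lambda$.*

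*Proof.* Put $\ell=\ln(2kQ\Lambda)\ge1$ and $\eta=\sqrt{p\ell/\Lambda}\le\delta/1000$. We proceed recursively. A family intended for $r\ge2$ parts is split by Lemma 1, with $\alpha=\lfloor r/2\rfloor/r$, into families intended for $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ parts.

Suppose its load is at most $\mu r\Lambda$, where $1\le\mu\le2$. At most $2rQ\Lambda$ of its profiles are positive at one moment, so
$$\ln d\le\ell+\ln r\le2\ell\sqrt r.$$
Each new family is intended for some $r'\ge r/3$ parts, and its load is at most
$$\mu r'\Lambda+9\sqrt{2p\mu r\Lambda\ell\sqrt r}\ \le\ \mu r'\Lambda\bigl(1+39\eta r^{-1/4}\bigr).$$
Along a branch of the recursion $r'\le2r/3$. The values $r^{-1/4}$ on the branch therefore sum to at most $2^{-1/4}/\bigl(1-(2/3)^{1/4}\bigr)<9$. Starting from $\mu=1$, the multiplier stays below $\exp(351\eta)\le\exp(\delta/2)\le1+\delta$. This also maintains the assumption $\mu\le2$. □

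### 3.2 Packing within a Rack

Inside a rack there are no cluster constraints. We combine harmonic sizes with the theorem of [4] on boxing jobs of unit height. The *span* of a set of intervals is the smallest interval containing them all.

> **Boxing theorem** [4]. Let $a\ge2$ be an integer and let $\eta>0$ be sufficiently small. Let a finite family of intervals be given, of which $n(t)$ contain the point $t$. The family can be partitioned in polynomial time into *boxes* so that no point lies in more than $a$ members of one box, and every $t$ lies in the spans of at most
> $$(1+4\eta)\,n(t)/a+O\bigl(\eta^{-2}\log(1/\eta)\log a\bigr)$$
> boxes.

**Lemma 2.** *For every $\delta\in(0,1]$ there is a constant $\beta=O(\delta^{-5})$ such that any set of items of harmonic load at most $\Lambda$ can be packed in polynomial time into at most $(1+\delta)\Lambda+\beta$ bins, ignoring cluster constraints.*

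*Proof.* Take $\eta=\Theta(\delta)$ with $\eta\le\delta/24$, small enough for the boxing theorem, and put $A=\lceil1/\eta\rceil$. For item $i$, let $j\ge0$ be the least integer such that $a=\lfloor q_i/2^j\rfloor<2A$. Round the harmonic size of the item up to $1/(a2^j)$. If $j\ge1$, then $a\ge A$, so the size grows by a factor of at most $1+\eta$.

Treat each value of $a$ separately, and call both items and boxes *objects*. For $j$ decreasing from its largest value to 1, apply the boxing theorem with parameters $2$ and $\eta/j^2$ to the objects of size $1/(a2^j)$. Each box becomes an object of size $1/(a2^{j-1})$, present throughout its span. Finally, if $a\ge2$, box the objects of size $1/a$ with parameters $a$ and $\eta$.

All objects now have size 1. By induction, the items inside an object never have total harmonic size greater than the size of that object.

At any moment, step $j$ multiplies the total size of the present objects by at most $1+4\eta/j^2$ and adds $O(2^{-j}j^6\eta^{-3})$. The last step multiplies it by at most $1+4\eta$ and adds $O(\eta^{-3}\log a)$. The product of all factors, including the rounding, is at most $\exp(12\eta)\le1+\delta$. The additive terms, summed over $j$ and over $a<2A$, total $O(\eta^{-5})$. Greedy interval coloring of the final objects gives the packing. □

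### 3.3 The Performance Ratio

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there are constants $\gamma(\varepsilon)=O(\varepsilon^{-6})$ and $\beta(\varepsilon)=O(\varepsilon^{-5})$, and a deterministic polynomial algorithm with the following guarantee. On every $\gamma(\varepsilon)$-small instance, with arbitrary item weights, it finds a solution that satisfies the cluster constraints and uses at most*
$$\lceil(1+\varepsilon)H/C\rceil\ \text{ racks}\qquad\text{and}\qquad(1+\varepsilon)H+\beta(\varepsilon)\ \text{ bins}.$$

*Proof.* Put $\delta=\varepsilon/4$, take $\beta$ from Lemma 2, and let
$$\gamma=\max\{16\cdot10^6\delta^{-2},\ 4(\beta+4)/\delta\}.$$
Smallness implies $p\le C$ and $C\ge\gamma$, so $\beta+4\le\delta C/4$. Let $R=\lceil(1+\varepsilon)H/C\rceil$.

If $R=1$, then $H\le C/(1+\varepsilon)$. Lemma 2 packs all items into at most $(1+\delta)H+\beta\le C$ bins, which we put on one rack.

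If $R\ge2$, then $C/4\le H/R\le C/(1+\varepsilon)$. Round the values of the profiles $\varphi_g$ up to multiples of $1/I$. The rounded profiles have polynomial unary length. Their positive values lie in $[1/Q,2p]$, and their load is at most $H+1$.

A group has at most $pQ$ items in one batch, so its profile has at most $k=2bQC$ breakpoints. For $\Lambda=(H+1)/R$ we have $C/4\le\Lambda\le2C$, and therefore $\ln(2kQ\Lambda)\le2\ln(4bQC)$. By the choice of $\gamma$, Theorem 1 applies with $2p$ in place of $p$. It divides the groups into $R$ parts of harmonic load at most $(1+\delta)\Lambda$.

By Lemma 2, each part needs at most
$$(1+\delta)^2\Lambda+\beta\le(1+3\delta)\frac HR+4+\beta\le(1+\varepsilon)\frac HR\le C$$
bins. Give each part its own rack. □

**Corollary 1.** *On $\gamma(\varepsilon)$-small instances over a catalogue $\mathcal W$, the algorithm has asymptotic ratio $(1+\varepsilon)h(\mathcal W)\le(1+\varepsilon)h_\infty$ for both bins and racks. This holds even against the optimum without cluster constraints.*

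*Proof.* Combine Theorem 2 with (1) and (2). □

The batch maximization problem of [3] asks for the longest initial sequence of batches that fits in a given number of racks.

**Corollary 2.** *On a $\gamma(\varepsilon)$-small instance over $\mathcal W$, one can place in polynomial time, on $\lceil(1+\varepsilon)h(\mathcal W)R\rceil$ racks, at least as many batches as any solution places on $R$ racks.*

*Proof.* Every initial sequence of batches is again $\gamma(\varepsilon)$-small. Take the longest one for which the rack bound of Theorem 2 does not exceed the available number of racks. A sequence that fits on $R$ racks qualifies, because it has $H\le h(\mathcal W)RC$ by (1). □

## 4 Lower Bounds and Computational Complexity

### 4.1 The Case of a Fixed Catalogue

Fix a catalogue $\mathcal W$ and a configuration $c$ that attains $h=h(\mathcal W)$. Number the types with $c_j>0$ as $1,\dots,\tau$. Then $h=\sum_{j=1}^{\tau} c_j/q_j\le\tau$.

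**Lemma 3.** *Let $N_1,\dots,N_\tau>0$. Suppose a solution uses fewer than $\sum_jN_j-(\tau-1)C$ bins. Then its racks can be divided into classes $1,\dots,\tau$, possibly empty, so that class $j$ contains fewer than $N_j$ used bins.*

*Proof.* For $j=1,\dots,\tau-1$ in turn, add racks to class $j$ as long as its number of used bins stays below $N_j$. If the racks run out, we are done. Otherwise each of these classes contains at least $N_j-C$ used bins, and fewer than $N_\tau$ remain for the last class. □

**Theorem 3.** *For all integers $C\ge2$ and $m\ge1$, there is an instance over $\mathcal W$ with*
$$\mathrm{OPT}_0\le m\qquad\text{and}\qquad\mathrm{OPT}\ge hm-(\tau-1)C.$$
*Each of its groups has $\tau$ items, of which at most two are present at a time.*

*Proof.* Call a word over $\{1,\dots,\tau\}$ *open* if each letter $j$ occurs in it fewer than $mc_j$ times. Build a finite tree whose root is the empty word. An open word $\sigma$ has the children $\sigma1,\dots,\sigma\tau$, and a word that is not open is a leaf.

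Give each node a *window* of consecutive moments. The window of a leaf is one moment. The window of an open word consists of the windows of its children, in order, with one separating moment between neighbors.

For each open $\sigma$, create a group with one item of each type $j\le\tau$. This item is present during the window of $\sigma j$ and at the adjacent separating moments of $\sigma$. Consecutive items of the group overlap, so the whole group must be on one rack.

At the moment of a leaf, the present items correspond to its letters. At a separating moment of an open word, they correspond to its letters together with two more items of different types. In both cases at most $mc_j$ items of type $j$ are present. Split the items of type $j$ into $mc_j$ sequences of disjoint intervals, and give each of $m$ bins $c_j$ of these sequences. Thus $\mathrm{OPT}_0\le m$.

Suppose a feasible solution uses fewer than $hm-(\tau-1)C$ bins. Apply Lemma 3 with $N_j=mc_j/q_j$. Walk down from the root: if the group of $\sigma$ is on a rack of class $j$, move to $\sigma j$. The walk ends at a leaf in which some letter $j$ occurs $mc_j$ times. At the moment of this leaf, the racks of class $j$ hold $mc_j$ items of type $j$. These need at least $N_j$ bins, a contradiction. □

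These instances have $p\le2$ and $b\le\tau$, so for any $\gamma$ they are $\gamma$-small once $C$ is large. Letting $m\to\infty$ shows that the factor $h$ in the comparison with $\mathrm{OPT}_0$ cannot be reduced.

This does not yet limit the approximation of $\mathrm{OPT}$ itself. For that purpose we put a hard coloring problem at every node of the tree. Guruswami and Lee proved that the following problem is NP-hard for all fixed integers $K,R\ge2$ and $\tau\ge1$.

> **Balanced coloring problem.** [11]
>
> **Input:** A $KR$-uniform hypergraph $(V,E)$ with one of two properties.
>
> (Y) Some coloring of $V$ with $R$ colors uses every color at least $K-1$ times on every edge.
>
> (N) Every coloring of $V$ with $\tau$ colors has a monochromatic edge.
>
> **Question:** Which property holds?

For $\tau=1$ we read (N) as requiring a monochromatic edge under every coloring with two colors, so that the cases are disjoint. In case (Y), every color occurs at most $K+R-1$ times on an edge.

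**Theorem 4.** *Fix $\mathcal W$, a number $\gamma>0$ and an integer $R\ge2$. Among feasible $\gamma$-small instances over $\mathcal W$, it is NP-hard to distinguish those that fit on $R$ racks from those that need at least $(hR-2\tau)C$ bins.*

*Proof.* We reduce from the balanced coloring problem with $K=R^2$. Let $n=|V|$ and $a=\lceil\log_2n\rceil$. Let $X$ consist of $\tau a$ copies of every vertex. A *selection* is a subset of $X$ obtained by choosing an edge and then exactly $a$ copies of each of its vertices. Every selection has $aKR$ elements, and the number of selections is at most
$$n^{KR}\,2^{\tau aKR}\le2^{(\tau+1)aKR}.$$
Let $m$ be a positive integer constant, chosen below, and put
$$D=m\sum_jc_j,\qquad P=D|X|,\qquad C=ma(K+R)P.$$

*Construction.* A *letter of type $j$* is a pair $(j,S)$, where $j\le\tau$ and $S$ is a selection. A word is *open* if, for every $j$, it has fewer than $mc_j$ letters of type $j$. Build a tree from the empty word. The children of an open word are all its extensions by one letter, and words that are not open are leaves. The depth is at most $D$.

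A leaf has a window of one moment. The window of an open word is the concatenation of the windows of its children.

For each open $\sigma$ and each $x\in X$, create a group $G(\sigma,x)$ with the following items:

- one *anchor* of type 1, present throughout the window of $\sigma$;
- for every letter $(j,S)$ with $x\in S$, exactly $P$ items of type $j$, present throughout the window of the child $\sigma(j,S)$.

The anchor ties the group to one rack. At most $D|X|=P$ anchors are present at any moment. A group has at most $P+1\le C$ items present at a time, so the instance is feasible.

*Smallness and size.* We have $p\le2P$, hence $C/p\ge ma$. The parameter $b$ is at most the number of letters plus one. Also $C=m^2a^2n\tau(K+R)\sum_jc_j$ and $n\le2^a$. It follows that
$$\ln(4bQC)\le\kappa\,a\,(1+\ln m),$$
where $\kappa$ depends only on $\mathcal W$ and $R$. Choose $m$ so that $m\ge\gamma\kappa(1+\ln m)$. Then the instance is $\gamma$-small. Since $m$ does not depend on the hypergraph, the tree has constant depth and polynomial degree. The construction therefore takes polynomial time.

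*Case (Y).* Identify the $R$ colors with racks. Put $G(\sigma,x)$ on the rack given by the color of the vertex of which $x$ is a copy.

Consider one rack at the moment of a leaf. The leaf has at most $mc_j$ letters of type $j$, and each contributes at most $a(K+R-1)P$ items to this rack. So at most $c_j\cdot ma(K+R-1)P$ non-anchor items of type $j$ are present there. By greedy interval coloring of each type, all non-anchor items of the rack fit in $ma(K+R-1)P$ bins with configuration $c$. The anchors need at most $P$ more bins. The total is at most $C$.

*Case (N).* Put $m'=maKRP$, and suppose a feasible solution uses fewer than $hm'-(\tau-1)C$ bins. Apply Lemma 3 with $N_j=m'c_j/q_j$.

Let $\sigma$ be open. A vertex has $\tau a$ copies $x$, so for some $j$ at least $a$ of their groups $G(\sigma,x)$ are on racks of class $j$. Give the vertex such a color $j$. By (N), some edge is monochromatic. Hence there is a letter $(j,S)$ such that all groups $G(\sigma,x)$ with $x\in S$ are on racks of class $j$.

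Starting at the root, keep appending such letters until a leaf is reached. For some $j$, this leaf has $mc_j$ letters of type $j$. At its moment, the racks of class $j$ hold at least
$$mc_j\cdot aKR\cdot P=m'c_j$$
items of type $j$. They need at least $N_j$ bins, a contradiction.

Finally, $m'/C=R^2/(R+1)\ge R-1$. Since $h\le\tau$, we obtain
$$\mathrm{OPT}\ge h(R-1)C-(\tau-1)C\ge(hR-2\tau)C.\qquad\square$$

**Corollary 3.** *Assume $\mathrm P\ne\mathrm{NP}$, and consider minimizing either the number of bins or the number of racks over a fixed catalogue $\mathcal W$.*

1. *If $\rho>h(\mathcal W)$, then for some $\gamma$ there is a polynomial algorithm with asymptotic ratio $\rho$ on $\gamma$-small instances.*
2. *If $\rho<h(\mathcal W)$, then there is no such algorithm for any $\gamma$.*

*When the weights are part of the input, both statements hold with $h_\infty=1.691\ldots$ in place of $h(\mathcal W)$.*

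*Proof.* The first statement is Corollary 1. For the second, let $\beta$ be the additive constant of a supposed algorithm. Choose $R$ with $\rho R+\beta<hR-2\tau$. In Theorem 4, one case needs at most $R$ racks and $RC$ bins. The other needs at least $hR-2\tau$ racks and $(hR-2\tau)C$ bins. The algorithm would distinguish them. The last assertion follows from Corollary 1 and (2). □

*Remark.* Theorems 2–4 also hold for servers with several resources, such as cores and memory. Define $q_i$ as the number of copies of item $i$ that fit on one server, and define configurations with respect to all resources. Items of total harmonic size at most 1 still fit on a server, and the proofs are unchanged. The threshold is again $h(\mathcal W)$, which may now exceed $h_\infty$.

### 4.2 The Single Item Type Case and the Size Condition

For one item type $h=1$, so sufficiently small groups allow asymptotic ratio $1+\varepsilon$. We now show that weakening Definition 2 by an unbounded factor destroys every constant absolute ratio.

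For fixed $R\ge4$, it is NP-hard to distinguish $R$-colorable graphs from graphs that need at least $\binom R{\lfloor R/2\rfloor}$ colors [14]. For $R\ge8$, this number exceeds $R^2$.

**Theorem 5.** *There is a constant $\kappa_0>0$ such that, for every sufficiently small $\gamma>0$, it is NP-hard to approximate the number of bins or racks within the factor $\exp(\kappa_0/\gamma)$ on feasible $\gamma$-small instances. This holds even if every item has weight $W$.*

*Proof.* Fix $R\ge8$. Take a graph with $n\ge2$ vertices, none of them isolated. Put
$$a=\lceil\log_2n\rceil,\qquad P=nR^2a,\qquad C=(a+1)P.$$
Create $R^2a$ groups for each vertex, so that there are $P$ groups in all. Each group has an anchor that is present throughout the horizon. For every edge and every choice of $a$ groups at each of its two ends, create one moment. Each of the $2a$ chosen groups has $P$ further items present only at that moment. Each group fits on a rack by itself, so the instance is feasible.

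Suppose the graph is $R$-colorable, and assign groups to racks by the colors of their vertices. No rack ever holds more than $aP+P=C$ items. So $R$ racks and $RC$ bins suffice.

Suppose the graph needs more than $R^2$ colors, and consider any feasible solution. There are two cases.

- Some vertex has fewer than $a$ of its groups on every rack. Its groups on any one rack are all chosen together at some moment, so that rack uses at least $P$ bins for each of them. In total, at least $R^2aP$ bins are used.
- Every vertex has a rack containing at least $a$ of its groups. Choose one such rack for each vertex. Adjacent vertices get different racks, because $2a(P+1)>C$. So more than $R^2$ racks each use at least $aP$ bins.

In both cases the solution uses at least $R^2C/2$ bins, and hence at least $R^2/2$ racks. The gap is $R/2$ for either objective.

There are at most $n^2(eR^2)^{2a}$ moments, and $Q=1$. Thus $\ln(4bQC)=O(a\ln R)$, while $C/p\ge a/2$. The construction is polynomial, and it is $\gamma$-small whenever $\gamma\le\kappa_1/\ln R$, for an absolute constant $\kappa_1>0$. Take $R=\lfloor\exp(\kappa_1/\gamma)\rfloor$ and $\kappa_0=\kappa_1/2$. □

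The parameter $Q$ cannot be removed from Definition 2 either. The following instance realizes the tree hypergraph of [16].

**Proposition 1.** *For all integers $C,m\ge2$, there is an instance with $p\le2$, $b\le3$ and $H\le m+1$ such that $\mathrm{OPT}\ge2m-C$.*

*Proof.* Take the complete $m$-ary tree of depth $m$, and let $Q$ be the number of its non-root nodes. The horizon consists of one moment for each internal node, followed by one moment for each leaf in depth-first order. Each non-root node gives a group of three items:

- an item of weight $W$, present at the moment of its parent;
- an item of weight $W$, present at the moments of the leaves of its subtree;
- an anchor of weight $W/Q$, present throughout the horizon.

At every moment, $m$ items of weight $W$ and $Q$ anchors are present, so $H=m+1$.

If fewer than $2m-C$ bins are used, Lemma 3 divides the racks into two classes with fewer than $m$ used bins each. The $m$ children of an internal node cannot all be in the first class. Hence some path from the root to a leaf has all its $m$ non-root nodes in the second class. At the moment of that leaf they need $m$ bins, a contradiction. □

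## 5 Conclusions

For sufficiently small placement groups, the harmonic ratio of the catalogue equals both the worst-case asymptotic cost of cluster constraints and, unless P = NP, the asymptotic approximation threshold. This gives a tight answer, for that class of instances, to the question about constant-factor algorithms raised in [3]. In particular, when all VM weights divide the server capacity, such groups are asymptotically free.

The algorithm is offline and its constants are large. The instances of Theorem 3 have a horizon exponential in the number of bins when $\tau\ge2$, so typical workloads may lose much less than the factor $h$. It remains open to find the best dependence of $\gamma$ on $\varepsilon$, and to determine the threshold when every group consists of VMs of a single type.
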